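# Sharp Relaxation Bounds for a Descent-projection Method with Bounded Line-search Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sun and Liu proposed a descent-projection method for monotone structured variational inequalities, with a relaxation factor $\gamma\in(0,2)$ and a line-search constant $L_1\in(0,1)$. We determine how far the interval for $\gamma$ can be enlarged. For runs whose line-search parameters stay bounded, convergence holds on all solvable continuous monotone problems exactly when $\gamma\le 2$. For problems with neither set constraints nor coupling, and runs whose line-search parameter is eventually constant, the exact condition is $\gamma\le 2(1+L_1)$. In this larger range the distance to the solution may increase. Sharpness is proved by constructing periodic orbits for strongly monotone Lipschitz mappings. The examples assume that the test for enlarging the line-search parameter is stricter than the test for accepting it.

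**Keywords**—variational inequalities, monotone mapping, relaxation factor, periodic orbit.

## I. Introduction

Let $X\subseteq R^n$ and $Y\subseteq R^m$ be nonempty closed convex sets, and let $f:X\to R^n$ and $g:Y\to R^m$ be continuous and monotone. The structured variational inequality is the variational inequality for the mapping $(f(x),g(y))$ over

$$\Omega=\{(x,y)\in X\times Y\mid Ax+By=b\},$$

where $A\in R^{r\times n}$, $B\in R^{r\times m}$ and $b\in R^r$. Its multiplier form, VI$(Q,W)$, asks for $w^*\in W=X\times Y\times R^r$ such that

$$\langle Q(w^*),w-w^*\rangle\ge0,\quad\forall w\in W,$$

where

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad Q(w)=\begin{pmatrix}f(x)-A^\top\lambda\\g(y)-B^\top\lambda\\Ax+By-b\end{pmatrix}.$$

Sun and Liu [1], drawing on Yu, Shao and Wang [2], proposed a method for this problem with two particular features. Its direction adds a normalized multiple of $Q(w)$ to the projection-contraction direction of [3,4]. Its line search examines $f$ and $g$ but ignores the coupling matrices $A$ and $B$.

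The analyses in [1,3,4] take a relaxation factor $\gamma\in(0,2)$, so that each step decreases the distance to every solution. The more general framework of Giselsson [5] rests on the same property. We know of no convergence result for the method of [1] with $\gamma\ge2$.

Sharp parameter ranges were recently obtained for other splitting methods [6,7], with counterexamples in the plane. Here the usual planar test, a rotation, excludes only $\gamma\ge2/(1-L_1)$, where $L_1$ is the line-search constant. For the value $L_1=0.4$ used in [1], the interval $[2,10/3)$ is left undecided.

We find the exact range in two settings. Let $\beta_k$ denote the parameter accepted by the line search.

1. For general problems and bounded $\{\beta_k\}$, the range is $0<\gamma\le2$.
2. If $W$ is the whole space, $A=0$, $B=0$, and $\beta_k$ is eventually constant, the range is $0<\gamma\le2(1+L_1)$.

The counterexamples assume $L_2<L_1$, where $L_2$ is the constant in the rule that enlarges $\beta_k$.

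Both features of the method matter. Without the added term, every $\gamma>2$ already fails in one dimension. With it, the range grows, but a large coupling matrix that the line search does not see removes the whole gain.

Section II collects the tools. Section III states the method and proves convergence. Section IV constructs the periodic orbits, and Section V concludes.

## II. Preliminaries

The projection $P_W$ is nonexpansive and satisfies

$$\langle z-P_W(z),P_W(z)-w\rangle\ge0,\quad\forall w\in W. \tag{1}$$

For $w\in W$ and $\beta>0$, put $e(w,\beta)=w-P_W[w-\beta Q(w)]$. This residual vanishes exactly at the solutions. By (1),

$$\|e(w,\beta)\|^2\le\beta\langle Q(w),e(w,\beta)\rangle,\qquad \|e(w,\beta)\|\le\beta\|Q(w)\|. \tag{2}$$

**Lemma 2.1** ([1, Lemma 2.1]). As functions of $\beta>0$, $\|e(w,\beta)\|$ is nondecreasing and $\|e(w,\beta)\|/\beta$ is nonincreasing.

The next lemma is a standard interpolation argument; compare [8]. It uses Kirszbraun's theorem [9]: a nonexpansive map from a subset of $R^n$ into $R^n$ has a nonexpansive extension to $R^n$.

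**Lemma 2.2.** Suppose that finitely many pairs $(x_i,p_i)\in R^n\times R^n$ satisfy $\langle p_i-p_j,x_i-x_j\rangle>0$ for $i\ne j$. Then some strongly monotone Lipschitz mapping $f:R^n\to R^n$ satisfies $f(x_i)=p_i$ for all $i$.

**Proof.** For small $\nu>0$, the pairs $(x_i,p_i-\nu x_i)$ satisfy the same strict inequalities. Hence $x_i\mapsto x_i-c(p_i-\nu x_i)$ is nonexpansive for small $c>0$. Extend it to a nonexpansive map $T$, and take $f=\nu I+(I-T)/c$. ∎

**Lemma 2.3.** For every $\epsilon>0$ there are trigonometric polynomials

$$\varphi(t)=\sum_{j=1}^M\varphi_j\cos2\pi jt,\qquad \psi(t)=\sum_{j=1}^M\psi_j\sin2\pi jt,$$

with all $\varphi_j>0$ and $\varphi(0)=1$, such that on $[0,1]$

$$\varphi(t)\ge-\epsilon,\qquad|\psi(t)-(1-2t)(1-\varphi(t))|\le\epsilon.$$

**Proof.** For $\zeta\in(0,1)$, let $\varphi_\infty(t)=(1-\zeta)\sum_{j\ge1}\zeta^{j-1}\cos2\pi jt$. Positivity of the Poisson kernel gives $\varphi_\infty\ge-(1-\zeta)/(2\zeta)$. Fix $\zeta$ so that this bound exceeds $-\epsilon$.

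The function $(1-2t)(1-\varphi_\infty(t))$ vanishes at $0$ and $1$, and extends to a continuous odd function of period one. Let $\psi$ be its Fejér mean of degree $M$. Let $\varphi$ be the $M$th partial sum of $\varphi_\infty$, normalized so that $\varphi(0)=1$. Both approximations converge uniformly, so a large $M$ suffices. ∎

We regard $\mathbb C^M$ as the Euclidean space $R^{2M}$. With $\varphi$ as above, set

$$J=\operatorname{diag}(2\pi ij)_{j=1}^M,\qquad V(t)=\exp(tJ)(\sqrt{\varphi_1},\dots,\sqrt{\varphi_M})^\top. \tag{3}$$

Then $J$ is skew, $V$ has period one, and $\langle V(t),V(t')\rangle=\varphi(t-t')$.

**Assumptions.**

- The mappings $f$ and $g$ are continuous and monotone. Hence so is $Q$.
- The solution set $W^*$ of VI$(Q,W)$ is nonempty.

## III. Algorithm and convergence

We state the method of [1] with zero stopping tolerance and an arbitrary $\gamma>0$. Throughout, write

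$$L=L_1,\qquad\theta=\gamma(1-L).$$

**Algorithm 3.1**

*Step 0.* Choose $w^0\in W$, $\gamma>0$ and $\mu,\eta,L_1,L_2\in(0,1)$. Put $\beta=1$ and $k=0$.

*Step 1.* Stop if $e(w^k,\beta)=0$.

*Step 2.* Let $\beta_k$ be the first of $\beta,\beta\mu,\beta\mu^2,\dots$ for which $e^k=e(w^k,\beta_k)$ and $\tilde w^k=w^k-e^k$ satisfy

$$\beta_k\big(\|f(x^k)-f(\tilde x^k)\|+\|g(y^k)-g(\tilde y^k)\|\big)\le L\|e^k\|. \tag{4}$$

*Step 3.* Compute

$$s^k=\beta_k(Q(w^k)-Q(\tilde w^k)),\qquad h^k=e^k-s^k,\qquad\tau_k=\frac{\|e^k\|}{\|Q(w^k)\|},$$

$$d^k=h^k+\tau_kQ(w^k),\qquad\alpha_k=\frac{\theta\|e^k\|^2}{\|d^k\|^2}.$$

*Step 4.* Put $w^{k+1}=P_W[w^k-\alpha_kd^k]$.

*Step 5.* If (4) holds with $L_2$ in place of $L$, put $\beta=\beta_k/\eta$. Otherwise put $\beta=\beta_k$. Increase $k$ and return to Step 1.

In the notation of [1], $h^k=g(w^k,\beta_k)$ and $\alpha_k=\gamma\rho_k$. We consider only infinite runs, since a finite run ends at a solution.

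The coupling part of $Q$ is skew. Thus (4) and (2) give

$$\langle s^k,e^k\rangle\le L\|e^k\|^2,\qquad\langle d^k,e^k\rangle\ge(1-L)\|e^k\|^2. \tag{5}$$

When $W$ is the whole space,

$$e^k=\beta_kQ(w^k),\qquad h^k=\beta_kQ(\tilde w^k),\qquad d^k=e^k+h^k. \tag{6}$$

**Remark 3.1.** The estimate $\|h^k\|\le\varsigma\|e^k\|$ in [1, (20)] tacitly needs a bound on $\beta_k$, because $h^k$ contains the coupling terms multiplied by $\beta_k$. We assume such a bound explicitly. It can be enforced by capping $\beta$ in Step 5 at any value at least $1$, which does not affect the proofs.

Define

$$\Delta_k=\alpha_k\big[(1-\theta/2)\|e^k\|^2-\langle s^k,e^k\rangle\big].$$

**Lemma 3.1.** For every $w\in W$,

$$\begin{aligned}\tfrac12\|w^{k+1}-w\|^2\le{}&\tfrac12\|w^k-w\|^2-\Delta_k\\&-\alpha_k\beta_k\langle Q(\tilde w^k),\tilde w^k-w\rangle-\alpha_k\tau_k\langle Q(w^k),w^k-w\rangle.\end{aligned} \tag{7}$$

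In particular, for $w^*\in W^*$,

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-2\Delta_k. \tag{8}$$

**Proof.** By nonexpansiveness,

$$\tfrac12\|w^{k+1}-w\|^2\le\tfrac12\|w^k-w\|^2-\alpha_k\langle d^k,w^k-w\rangle+\tfrac\theta2\alpha_k\|e^k\|^2.$$

Since $w^k-\beta_kQ(w^k)-\tilde w^k=h^k-\beta_kQ(\tilde w^k)$, inequality (1) gives

$$\langle h^k,w^k-w\rangle\ge\|e^k\|^2-\langle s^k,e^k\rangle+\beta_k\langle Q(\tilde w^k),\tilde w^k-w\rangle.$$

These two inequalities yield (7). For $w=w^*$, the last two inner products in (7) are nonnegative by monotonicity. ∎

The following lemma replaces strict descent. It will give both endpoints.

**Lemma 3.2.** Suppose that $\theta<2$, that $\{w^k\}$ and $\{\beta_k\}$ are bounded, and that the partial sums of $\sum_k\Delta_k$ are bounded below. Then some cluster point of $\{w^k\}$ is a solution.

**Proof.** Suppose not. The closure $K$ of $\{w^k\}$ is then compact and contains no solution, so $\|e(w,1)\|\ge c>0$ on $K$. For $w\in K$ and $\beta\le1$, Lemma 2.1 and (2) give

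$$c\beta\le\|e(w,\beta)\|\le\beta\max_K\|Q\|.$$

The mappings $f$ and $g$ are uniformly continuous on bounded sets. Hence there is $\beta_*\in(0,1]$ such that the test (4) holds at every $w\in K$ for every $\beta\le\beta_*$. By induction, $\beta_k\ge\mu\beta_*$. It follows, using (5), that $\beta_k$, $\|e^k\|$, $\tau_k$ and $\alpha_k$ all lie between two positive constants.

Put $\Phi(w,w')=\langle Q(w)-Q(w'),w-w'\rangle\ge0$. List the points $w^k,\tilde w^k$ with $k<N$ as $z_1,\dots,z_{2N}$. Give them weights $\omega_i$ equal to $\alpha_k\tau_k$ and $\alpha_k\beta_k$, respectively. Summing (7), as in ergodic convergence proofs [10], gives

$$\sum_i\omega_i\langle Q(z_i),z_i-z_j\rangle\le C,$$

where $C$ is independent of $j$ and $N$. Multiply by $\omega_j$, sum over $j$, and symmetrize. We obtain

$$\sum_{i,j}\omega_i\omega_j\Phi(z_i,z_j)=O(N). \tag{9}$$

By (8), the partial sums of $\sum_k\Delta_k$ are also bounded above. Since $\langle s^k,e^k\rangle=\beta_k\Phi(w^k,\tilde w^k)$ and $\theta<2$, the sum $\sum_{k<N}\Phi(w^k,\tilde w^k)$ grows at least linearly. Its terms are bounded. So there is $\delta>0$ such that, for all large $N$, at least $\delta N$ indices $k<N$ satisfy $\Phi(w^k,\tilde w^k)\ge2\delta$.

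By uniform continuity, $K$ can be partitioned into a finite number $P$ of sets, on each of which every function $\Phi(\cdot,\tilde w^k)$ varies by at most $\delta$. By the Cauchy–Schwarz inequality, at least $\delta^2N^2/P$ ordered pairs $(j,k)$ of the selected indices have $w^j$ and $w^k$ in the same set. Each such pair satisfies $\Phi(w^j,\tilde w^k)\ge\delta$. This contradicts (9). ∎

When $\gamma>2$, the numbers $\Delta_k$ can be negative. The next inequality controls their partial sums.

**Lemma 3.3.** Let $0<\theta\le2(1-L^2)$, $\bar\alpha=\theta/(2-L)^2$ and $\kappa=2/(2-\bar\alpha)$. Let $e\ne0$, $h$ and $v$ be vectors, and put

$$s=e-h,\qquad d=e+h,\qquad p=\langle e-v,v\rangle,\qquad q=\langle h-v,e+v\rangle.$$

Assume that $\|s\|\le L\|e\|$ and $\varepsilon\ge\max\{0,p,q\}$. Define

$$\alpha=\theta\|e\|^2/\|d\|^2,\qquad v^+=v+\alpha(h-v),\qquad\varepsilon^+=(1-\alpha)(\varepsilon-\alpha q).$$

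Then $\alpha\le\bar\alpha\le2/3$ and $\varepsilon^+\ge0$. Moreover, the function $E(v,\varepsilon)=\kappa\varepsilon+\frac32\|v\|^2$ satisfies

$$E(v^+,\varepsilon^+)\le E(v,\varepsilon)+\alpha\big(L^2\|e\|^2-\langle s,e\rangle\big). \tag{10}$$

**Proof.** By scaling, assume $\|e\|=1$. Since $\|d\|=\|2e-s\|\ge2-L$, we have $\alpha\le\bar\alpha$. The identity

$$(2-L)^2-3(1-L^2)=(2L-1)^2$$

gives $\bar\alpha\le2/3$. Also $\varepsilon^+\ge(1-\alpha)^2\varepsilon\ge0$.

Put $\ell=\langle s,e\rangle$, $\sigma=\|s\|^2\le L^2$ and $u=h-v$. Then

$$p=\ell-\sigma+\langle u,h-s\rangle-\|u\|^2,\qquad q=\langle u,2h+s\rangle-\|u\|^2. \tag{11}$$

Let $\alpha\Psi$ be the right side of (10) minus its left side, and set

$$\omega=\kappa(1-\alpha)-1=\frac{\bar\alpha-2\alpha}{2-\bar\alpha}.$$

Expanding, and then using (11), we get

$$\begin{aligned}\Psi&=\kappa\varepsilon+(1+\omega)q-3\langle u,h\rangle+(3-\tfrac32\alpha)\|u\|^2+L^2-\ell\\&=(\kappa\varepsilon-p+\omega q)+(1-\tfrac32\alpha)\|u\|^2+(L^2-\sigma).\end{aligned} \tag{12}$$

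We show that $\Psi\ge0$ in two cases.

(i) Suppose $\omega\le0$. The first term in the last line of (12) is at least

$$(\kappa-1+\omega)\varepsilon=(\kappa(2-\alpha)-2)\varepsilon\ge0.$$

The other two terms are nonnegative as well.

(ii) Suppose $\omega>0$. Then $\alpha<1/3$ and $\omega\le1/2$, so $\kappa\varepsilon\ge(1-2\omega)p$. By (11),

$$\kappa\varepsilon-p+\omega q\ge\omega(q-2p)=\omega\big(2\sigma-2\ell+3\langle u,s\rangle+\|u\|^2\big).$$

Since $L^2-\sigma\ge2\omega(L^2-\sigma)$, it follows that

$$\Psi\ge2\omega(L^2-\ell)+3\omega\langle u,s\rangle+\tfrac12\|u\|^2\ge\tfrac\omega2\big[4(L^2-\ell)-9\omega L^2\big].$$

Let $t=\bar\alpha/\alpha=\|d\|^2/(2-L)^2>2$. We have $\|d\|^2\le4-4\ell+L^2$ and $4-3L^2\le2(2-L)^2$. Therefore

$$4(L^2-\ell)\ge(t-2)(2-L)^2.$$

On the other hand,

$$\omega=\frac{\bar\alpha(t-2)}{t(2-\bar\alpha)}\le\frac38\bar\alpha(t-2)\le\frac{3(t-2)(1-L^2)}{4(2-L)^2}.$$

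It remains to check that $(2-L)^4\ge\frac{27}4L^2(1-L^2)$. With $\xi=1-L^2$,

$$(2-L)^4\ge1+4(1-L)\ge1+2\xi\ge\tfrac{27}4\xi(1-\xi).$$

The last step holds because $27\xi^2-19\xi+4$ has negative discriminant. ∎

**Theorem 3.1.** If $0<\gamma\le2$ and $\{\beta_k\}$ is bounded, then $\{w^k\}$ converges to a solution of VI$(Q,W)$.

**Proof.** Here $1-\theta/2\ge L$, so $\Delta_k\ge0$ by (5). By (8), the distance to each solution is nonincreasing, and $\{w^k\}$ is bounded. Lemma 3.2 provides a cluster point in $W^*$. Inequality (8) at that point gives convergence of the whole sequence. ∎

**Theorem 3.2.** Let $W$ be the whole space and let $0<\gamma\le2(1+L)$. Suppose that, for $k\ge k_0$, the parameter $\beta_k$ is constant and

$$\|s^k\|\le L\|e^k\|. \tag{13}$$

Then $\{w^k\}$ converges to a solution of VI$(Q,W)$. Condition (13) holds automatically when $A=0$ and $B=0$.

**Proof.** The last assertion follows from (4). Choose any index that is at least $k_0$, renumber it as $0$, and write $\beta$ for the constant parameter. Fix $w^*\in W^*$ and $N\ge1$, and put

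$$R_0=\|w^0-w^*\|,\qquad D=\max_{k\le N}\|w^k-w^*\|,\qquad\Lambda=\frac{1+L}{1-L}.$$

By (6) and monotonicity, $\langle h^k,\tilde w^k-w^*\rangle\ge0$. Together with (13), this gives

$$(1-L)\|e^k\|^2\le\langle h^k,w^k-w^*\rangle\le(1+L)\|e^k\|\|w^k-w^*\|.$$

Thus $\|e^k\|\le\Lambda\|w^k-w^*\|$. In particular, the set $\mathcal S=\{w^k,\tilde w^k\mid k\le N\}$ lies within distance $(2+\Lambda)D$ of $w^0$.

Set $v^0=0$ and $\varepsilon_0=\Lambda(2+\Lambda)R_0D$. Define $v^{k+1}$ and $\varepsilon_{k+1}$ by the formulas of Lemma 3.3, applied to $e^k,h^k,v^k,\varepsilon_k$. Denote the corresponding values of $p,q$ by $p_k,q_k$. The points $z^k=w^k+v^k$ satisfy

$$z^{k+1}=(1-\alpha_k)z^k+\alpha_k\tilde w^k.$$

We claim that, for $k\le N$, we have $\varepsilon_k\ge0$ and

$$\langle\beta Q(w)-v^k,w-z^k\rangle\ge-\varepsilon_k,\quad\forall w\in\mathcal S. \tag{14}$$

For $k=0$, monotonicity bounds the left side below by $\langle e^0,w-w^0\rangle\ge-\varepsilon_0$.

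Suppose the claim holds at $k<N$. Taking $w=w^k$ and $w=\tilde w^k$ in (14) gives $p_k\le\varepsilon_k$ and $q_k\le\varepsilon_k$. Lemma 3.3 therefore applies, so $\alpha_k\le2/3$ and $\varepsilon_{k+1}\ge0$. Furthermore,

$$\begin{aligned}\langle\beta Q(w)-v^{k+1},w-z^{k+1}\rangle={}&(1-\alpha_k)\langle\beta Q(w)-v^k,w-z^k\rangle\\&+\alpha_k\langle\beta Q(w)-h^k,w-\tilde w^k\rangle+\alpha_k(1-\alpha_k)q_k.\end{aligned}$$

The middle term is nonnegative, so the right side is at least $-\varepsilon_{k+1}$. This proves the claim. The averaging step is the transportation formula for enlargements of monotone operators [11].

Since $1-\theta/2\ge L^2$, inequality (10) gives $\Delta_k\ge E(v^{k+1},\varepsilon_{k+1})-E(v^k,\varepsilon_k)$. Using $E\ge0$ and $\kappa\le3/2$, we obtain

$$\sum_{k<j}\Delta_k\ge-\tfrac32\varepsilon_0,\quad j\le N. \tag{15}$$

Now (8) yields $D^2\le R_0^2+3\Lambda(2+\Lambda)R_0D$. As $R_0\le D$ and $N$ is arbitrary,

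$$\sup_{k\ge0}\|w^k-w^*\|\le\big(1+3\Lambda(2+\Lambda)\big)\|w^0-w^*\|. \tag{16}$$

So the sequence is bounded, and the bound in (15) is uniform in $N$. By Lemma 3.2, some cluster point $\bar w$ is a solution. Apply (16) with $w^*=\bar w$, starting from indices along which $w^k\to\bar w$. This shows that the whole sequence converges to $\bar w$. ∎

**Remark 3.2.** The parameter $\beta_k$ is eventually constant if $Q$ is Lipschitz and Step 5 enlarges it only finitely often. Theorem 3.2 also covers arbitrary $A$ and $B$ if (13) is added to the test in Step 2. Indeed, Lemma 3.2 uses the selection rule of Step 2 only to bound $\beta_k$ from below.

**Remark 3.3.** For every $\gamma>2$, a step can move away from the solution even without constraints or coupling. Choose $\ell\in(0,L)$ with $\theta>2(1-\ell)$, and let $t$ be large. Lemma 2.2 gives a mapping on $R^2$ with

$$f(t,0)=(0,1),\qquad f(t,-1)=(1-\ell)(1/t,1),\qquad f(0,-1/t)=0.$$

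At $x^0=(t,0)$ the value $\beta_0=1$ is accepted. With $x^*=(0,-1/t)$, we have $\langle d^0,x^0-x^*\rangle=1-\ell+(2-\ell)/t<\theta/2$. Hence $\|x^1-x^*\|>\|x^0-x^*\|$.

## IV. Examples of non-convergence

We now show that neither bound on $\gamma$ can be improved. We prescribe a symmetric periodic orbit and then interpolate a mapping through it. Goujaud, Taylor and Dieuleveut [12] used this general strategy for the heavy-ball method.

In this section we assume $L_2<L_1$. If $L_2\ge L_1$, as in the experiments of [1], the test in Step 5 always succeeds. The examples then apply provided that $\beta$ is capped at $1$.

In both problems $W$ is the whole space, $b=0$, $B=0$, $g(y)=y$ and $y^0=0$. The block $y$ stays at zero and is omitted. We construct $N$-periodic pairs $(x^k,p^k)$ and $(\tilde x^k,\tilde p^k)$ that are to lie on the graph of $f$. Put

$$\begin{aligned}c_1(k)&=\langle p^k-p^0,x^k-x^0\rangle,\\c_2(k)&=\langle\tilde p^k-\tilde p^0,\tilde x^k-\tilde x^0\rangle,\\c_3(k)&=\langle p^k-\tilde p^0,x^k-\tilde x^0\rangle.\end{aligned}$$

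In both constructions these products are unchanged when the two indices are shifted equally. Lemma 2.2 therefore supplies $f$ once we verify

$$c_1(k),c_2(k)>0\quad(0<k<N),\qquad c_3(k)>0\quad(0\le k<N). \tag{17}$$

### Problem 4.1: a strong coupling

**Theorem 4.1.** Let $L_2<L$ and $2<\gamma<2/(1-L)$. There are a strongly monotone Lipschitz mapping $f$, a matrix $A$ of full row rank and a starting point for which Algorithm 3.1 has $\beta_k\equiv1$ and a nonconstant periodic orbit. The problem has a unique solution.

**Proof.** We have $2(1-L)<\theta<2$. Choose $\epsilon>0$ so small that, with $\kappa=2+2\epsilon$ and $\chi_0=\theta/\kappa\in(0,1)$,

$$\chi_0-(1-L)>5\epsilon. \tag{18}$$

Take $\varphi,J,V$ from Lemma 2.3 and (3). For a large even $N$, put

$$U=\exp(J/N),\qquad H=I+U-\kappa I,\qquad G=I-\kappa(I+U)^{-1}.$$

As $N\to\infty$, $H\to-2\epsilon I$ and $G\to-\epsilon I$. Fix an even $N>2M$ such that $H$ is invertible, $\|G\|\le2\epsilon$, and $\langle Gz,H^{-1}z\rangle\ge0$ for all $z$. Since $U$ is diagonal and unitary,

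$$\langle(I\pm U)^{-1}z,z\rangle=\tfrac12\|z\|^2,\qquad\langle Gz,z\rangle=-\epsilon\|z\|^2. \tag{19}$$

*The orbit.* Let $x=(x_1,x_2)\in\mathbb C^M\times\mathbb C^M$. For $\alpha>0$ and $\chi\in(0,1)$, define $Ax=\sqrt{\kappa/\alpha}\,x_2$ and

$$\begin{aligned}a^k&=(a_1^k,a_2^k)=\big(\sqrt{1-\chi}\,V(k/N),\ (-1)^k\sqrt\chi\,V(k/N)\big),\\x^k&=\alpha(2-L)\big((I-U)^{-1}a^k_1,\ H^{-1}a^k_2\big),\\\lambda^k&=\alpha(I+U)^{-1}A(2x^k-a^k),\\p^k&=a^k+A^\top\lambda^k,\qquad\tilde x^k=x^k-a^k,\qquad\tilde p^k=p^k-La^k.\end{aligned}$$

These sequences have period $N$, and $\|a^k\|=1$. If $f$ interpolates the data, then (6) with $\beta_k=1$ gives

$$e^k=(a^k,Ax^k),\qquad d^k=\big((2-L)a^k+A^\top Ax^k,\ A(2x^k-a^k)\big). \tag{20}$$

We have $x^{k+1}=(Ux^k_1,-Ux_2^k)$ and $\lambda^{k+1}=-U\lambda^k$. Substitution shows that $w^k-w^{k+1}=\alpha d^k$.

*The step length.* The squared norms of the vectors in (20) are independent of $k$ and affine in $\chi$. As $\alpha\to0$, we have $x^k=O(\alpha)$, and the first block of $d^k$ stays bounded. Hence

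$$\|e^k\|^2\to1,\qquad\alpha\|d^k\|^2\to\kappa\chi.$$

For small $\alpha$ we can therefore choose $\chi=\chi(\alpha)\to\chi_0$ so that $\alpha\|d^k\|^2=\theta\|e^k\|^2$ holds exactly.

*Monotonicity.* As $\alpha\to0$, we have $p^k\to(a^k_1,Ga^k_2)$ and $\tilde x^k\to-a^k$, where now $\chi=\chi_0$. Write $(z_1,z_2)=a^k-a^0$ and $\phi=\varphi(k/N)\ge-\epsilon$. Then

$$\|z_1\|^2=2(1-\chi_0)(1-\phi),\qquad\|z_2\|^2=2\chi_0(1-(-1)^k\phi).$$

For $0<k<N$ we have $\phi<1$, because $\varphi_1>0$. By (19),

$$c_1(k)/\alpha\to(2-L)\big(\tfrac12\|z_1\|^2+\langle Gz_2,H^{-1}z_2\rangle\big)>0,$$

$$c_2(k)\to(L+\epsilon)\|z_2\|^2-(1-L)\|z_1\|^2.$$

The second limit is at least $2(\chi_0-1+L)(1-\phi)$ for even $k$, and at least $2(\chi_0-1+L-\epsilon)$ for odd $k$. Both bounds are positive by (18). Finally, for every $k$,

$$c_3(k)\to L-(1-\chi_0)(1-\phi)+\langle Gz_2,a_2^0\rangle\ge\chi_0-1+L-5\epsilon>0.$$

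Since $N$ is fixed, (17) holds for all small $\alpha$, and Lemma 2.2 gives $f$.

*The line search.* With $\beta_k=1$, the left side of (4) equals $L$, while $\|e^k\|\ge1$ and $\|e^k\|\to1$. For small $\alpha$, the test (4) succeeds and the test in Step 5 fails. The algorithm therefore follows the prescribed orbit.

Strong monotonicity gives a unique primal solution on $\ker A$. Full row rank gives a unique multiplier. ∎

### Problem 4.2: no coupling

**Theorem 4.2.** Let $L_2<L$ and $\gamma>2(1+L)$. There is a solvable problem on the whole space, with $A=0$, $B=0$ and $f$ strongly monotone and Lipschitz, on which Algorithm 3.1 has a nonconstant periodic orbit with $\beta_k\equiv1$.

**Proof.** The multiplier is constant and is omitted. By (6), it suffices to find nonconstant $N$-periodic sequences $x^k,e^k,h^k$ and a number $\alpha>0$ such that

$$x^{k+1}=x^k-\alpha(e^k+h^k), \tag{21}$$

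$$\|e^k-h^k\|=L\|e^k\|>0,\qquad\alpha\|e^k+h^k\|^2=\theta\|e^k\|^2, \tag{22}$$

and such that (17) holds for $p^k=e^k$, $\tilde x^k=x^k-e^k$, $\tilde p^k=h^k$. The first equality in (22) keeps $\beta_k$ equal to $1$.

*The parameters.* For small $\delta>0$, define $\sigma>0$ and then $\alpha>0$ by

$$\sigma+4\delta=L^2(1+\sigma+\delta),\qquad\alpha(4+\sigma)=\theta(1+\sigma+\delta). \tag{23}$$

Put $\nu=1-2\alpha$. Since $\theta>2(1-L^2)$, for small $\delta$ we have

$$\alpha\sigma-2\nu=\frac{\theta(1-3\delta)}{1-L^2}-2>0. \tag{24}$$

With $\alpha$ held fixed, (23) is a linear system in $(\sigma,\delta)$. Up to sign its determinant is $\alpha(4-L^2)-3\theta$, which tends to $-8\theta(1-L^2)/(4-3L^2)\ne0$ as $\delta\to0$. Fix $\delta$ so that this determinant is nonzero and (24) holds.

Next choose $\epsilon>0$ with $|\nu|\epsilon<\delta$ and $2\nu(1+\epsilon)<\alpha\sigma$. Take $\varphi,\psi,J,V$ from Lemma 2.3 and (3). Since $0\le1-\varphi\le1+\epsilon$, the function

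$$C(t)=\alpha\sigma-2\nu(1-\varphi(t))$$

has a positive minimum.

The orbit consists of three orthogonal blocks, each satisfying (21). Below, $t=k/N$, and all error terms are uniform in $k$ as $N\to\infty$.

*First block.* Put $\Gamma(t)=-2\alpha J^{-1}V(t)$. For a skew matrix $T=\operatorname{diag}(iT_j)$ with real $T_j$,

$$2\langle T\Gamma(0),\Gamma(t)\rangle=2\sum_jT_j|\Gamma_j(0)|^2\sin2\pi jt.$$

All $\Gamma_j(0)$ are nonzero, so we can choose $T$ to make this equal to $\nu\psi(t)$. Define

$$P(t)=-\frac\nu{2\alpha}JV(t)+T\Gamma(t),$$

$$x^k=N\Gamma(t),\qquad e^k=V(t)+\frac{P(t)}N,\qquad h^k=\frac{x^k-x^{k+1}}\alpha-e^k.$$

Taylor's formula gives $e^k+h^k=2V(t)+JV(t)/N+O(N^{-2})$. With the skew matrix $S=-J/(2\alpha N)$, it follows that

$$e^k-Sx^k=\frac{P(t)}N,\qquad h^k-S\tilde x^k=-\frac{T\Gamma(t)}N+O(N^{-2}),\qquad\tilde x^k=N\Gamma(t)+O(1).$$

Subtracting a skew linear mapping does not change $c_1,c_2,c_3$. Also $\langle JV(t),\Gamma(t')\rangle=2\alpha\varphi(t-t')$. Up to $O(1/N)$, this block therefore contributes

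$$-2\nu(1-\varphi(t)),\qquad0,\qquad-\nu(1-\varphi(t))+\nu\psi(t) \tag{25}$$

to $c_1(k),c_2(k),c_3(k)$, respectively. Its values of $\|e^k\|^2$, $\|e^k+h^k\|^2$ and $\|e^k-h^k\|^2$ are independent of $k$, and tend to $1$, $4$ and $0$.

*Second and third blocks.* Let $n^0,\dots,n^{N-1}$ be unit vectors with $\langle n^j,n^k\rangle=-1/(N-1)$ for $j\ne k$, extended periodically. They are the vertices of a regular simplex and sum to zero. In the second block put

$$x^k=-\alpha\sqrt{\sigma_N}\sum_{j=0}^{k-1}n^j,\qquad e^k=\sqrt{\sigma_N}\,n^k,\qquad h^k=0.$$

In the third block put

$$x^k=0,\qquad e^k=\sqrt{\delta_N}\,n^k,\qquad h^k=-e^k.$$

For the three blocks together, the equalities in (22), with the first one squared, form a linear system in $(\sigma_N,\delta_N)$. It has the same matrix as (23), and its right side tends to that of (23). For large $N$ it thus has a positive solution, and $(\sigma_N,\delta_N)\to(\sigma,\delta)$.

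For $0<k<N$, the second block contributes

$$\frac{\alpha\sigma_NN}{N-1},\qquad0,\qquad\frac{\sigma_N(\alpha k-1)}{N-1}$$

to $c_1,c_2,c_3$. The third contributes $0$, $2\delta+o(1)$ and $\delta+o(1)$.

*Monotonicity.* Adding these contributions to (25), we find for $0<k<N$ that

$$c_1(k)=C(t)+o(1),\qquad c_2(k)=2\delta+o(1),$$

$$c_3(k)=\delta+tC(t)+\nu\big[\psi(t)-(1-2t)(1-\varphi(t))\big]+o(1)\ge\delta-|\nu|\epsilon+o(1).$$

Also $c_3(0)=\langle e^0-h^0,e^0\rangle\to\sigma+2\delta$. Hence (17) holds for large $N$. Lemma 2.2 gives $f$, which has a zero because it is continuous and strongly monotone. ∎

Since $2(1+L)<2/(1-L)$, Theorems 4.1 and 4.2 together cover every $\gamma>2$.

**Remark 4.1.** The larger range in Theorem 3.2 depends on the added term $\tau_kQ(w^k)$. Suppose that $d^k=h^k$ is used instead, and let $\gamma>2$. Take an odd, increasing, piecewise linear $f:R\to R$ with

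$$f(1)=2/\gamma,\qquad f(1-2/\gamma)=2(1-L)/\gamma.$$

From $x^0=1$, the test (4) holds with equality at $\beta_k=1$, and $x^k=(-1)^k$.

**Remark 4.2.** If $Q$ is linear and skew on the whole space, then $\langle d^k,w^k-w^*\rangle=\|e^k\|^2$. Hence

$$\|w^{k+1}-w^*\|^2=\|w^k-w^*\|^2-(2-\theta)\alpha_k\|e^k\|^2.$$

For constant $\beta_k$, a run from a non-solution converges to a solution exactly when $\theta<2$. Such examples therefore detect neither of the two thresholds above.

Table I summarizes the results.

**TABLE I.** Exact ranges of $\gamma$ for Algorithm 3.1, with $L_2<L_1$.

| Problem class | Condition on $\beta_k$ | Range of $\gamma$ | For $L_1=0.4$ |
|---|---|---|---|
| Monotone structured | bounded | $(0,2]$ | $(0,2]$ |
| Monotone, whole space, $A=0$, $B=0$ | eventually constant | $(0,2(1+L_1)]$ | $(0,2.8]$ |
| Linear skew, whole space | constant | $(0,2/(1-L_1))$ | $(0,10/3)$ |

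## V. Conclusion

For bounded line-search parameters, the interval $(0,2)$ of Sun and Liu can be enlarged by its right endpoint and by nothing more. On the whole space, with an eventually constant parameter and no coupling, the interval extends exactly to $2(1+L_1)$. This larger interval remains valid with coupling if the line search also tests the full mapping $Q$. These results concern convergence, and we do not claim that a larger $\gamma$ is faster. The exact range for uncoupled problems remains open when there are set constraints or when $\beta_k$ changes infinitely often.

## References

[1] M. Sun and Z. Liu, A descent-projection method for solving monotone structured variational inequalities. International Journal of Engineering, Mathematical and Physical Sciences, 2011, 5(12).

[2] Z. Yu, H. Shao and G.D. Wang, Modified self-adaptive projection method for solving pseudomonotone variational inequalities. Applied Mathematics and Computation, 2011, 217(20): 8052-8060.

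[3] B.S. He, A class of projection and contraction methods for monotone variational inequalities. Applied Mathematics and Optimization, 1997, 35: 69-76.

[4] M.V. Solodov and P. Tseng, Modified projection-type methods for monotone variational inequalities. SIAM Journal on Control and Optimization, 1996, 34(5): 1814-1830.

[5] P. Giselsson, Nonlinear forward-backward splitting with projection correction. SIAM Journal on Optimization, 2021, 31(3): 2199-2226.

[6] S. Soe, M.K. Tam and V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975, 2026.

[7] M. Santamaria, Sharp convergence of extended Douglas–Rachford splitting with variable relaxation. arXiv:2611.29137, 2026.

[8] E.K. Ryu, A.B. Taylor, C. Bergeling and P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM Journal on Optimization, 2020, 30(3): 2251-2271.

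[9] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen. Fundamenta Mathematicae, 1934, 22: 77-108.

[10] A. Nemirovski, Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization, 2004, 15(1): 229-251.

[11] R.S. Burachik, C.A. Sagastizábal and B.F. Svaiter, ε-Enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999: 25-43.

[12] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
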